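\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{remark}[definition]{Remark}
\newtheorem{alg}[definition]{Algorithm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the dimension-independent\\
spectral gap of polar slice sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rudolf and Sch\"ar showed that polar slice sampling has spectral gap at least
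$1/2$ in every dimension when the target is rotationally invariant, log-concave
along rays and suitably regular. We give a short, self-contained proof of this
theorem and of their bound $1/(k+1)$ for general slice sampling. It combines an
exact identity for a single transition with a one-dimensional variance
inequality, obtained from Cauchy--Schwarz. No comparison between Markov chains
and no Wasserstein contraction is involved, and the regularity assumptions are
not needed.
\end{abstract}

\noindent\textbf{Keywords:} MCMC, slice sampling, spectral gap, variance
inequality\\
\textbf{MSC Classification:} 65C05, 60J22, 60E15

\section{Introduction}\label{Sec:Intro}

Suppose we wish to simulate a distribution on $\R^d$ of the form
\[
  \pi(\dd x)=C^{-1}\varrho(x)\,\dd x,
  \qquad C:=\int_{\R^d}\varrho(x)\,\dd x\in(0,\infty),
\]
where $\varrho\ge0$ can be evaluated but $C$ is not available. Slice sampling
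starts from measurable functions $\varrho_0,\varrho_1\colon\R^d\to[0,\infty)$
with $\varrho=\varrho_0\varrho_1$ almost everywhere and runs the following
Markov chain, whose transition kernel we call $P$.

\begin{alg}\label{alg}
From the state $X_{n-1}=x$, obtain $X_n$ as follows.
\begin{enumerate}
\item Choose a threshold $t$ uniformly in $(0,\varrho_1(x))$.
\item Choose $X_n$ in the slice $\{\varrho_1>t\}$, with density proportional to
$\varrho_0$.
\end{enumerate}
\end{alg}

\emph{Polar slice sampling} (PSS) is the case
\begin{equation}\label{Eq:PSS}
  \varrho_0(x)=\norm{x}^{1-d},\qquad \varrho_1(x)=\norm{x}^{d-1}\varrho(x),
  \qquad x\neq0,
\end{equation}
where $\norm{\cdot}$ is the Euclidean norm. It is due to Roberts and Rosenthal
\cite{RR02}, who proved a dimension-free total variation estimate, from suitable
starting points, for rotationally invariant targets that are log-concave along
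rays. For such targets, under some additional regularity, Rudolf and Sch\"ar
\cite[Theorem~3.13]{RS24} proved that the spectral gap of PSS is at least $1/2$.
This is the theorem we reprove. It has recently been used to bound the gap of
the implementable Gibbsian variant of PSS \cite{RS26}.

\medskip
\noindent\textbf{Motivating illustration.}
Take PSS for $\varrho(x)=\norm{x}^{1-d}e^{-\norm{x}}$. In the first step,
$-\log t=\norm{x}+Z$ with $Z$ standard exponential. In the second step the new
radius is uniform on $(0,\norm{x}+Z)$, so its mean is $(\norm{x}+1)/2$. Hence
$\norm{x}-1$ is an eigenfunction of $P$ with eigenvalue $1/2$, whatever $d$ is.
One feature of this computation is shared by all slice samplers: on the
logarithmic scale, the first step just adds an exponential variable. Our proof
is built on this fact.

\medskip
The theorem is deduced in \cite{RS24} from a general criterion
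\cite[Theorem~3.9]{RS24}: the gap is at least $1/(k+1)$ if the level-set function
\[
  \ell(t):=\int_{\{\varrho_1>t\}}\varrho_0(x)\,\dd x,\qquad t>0,
\]
lies in a class $\Lambda_k$ introduced by Natarovskii, Rudolf and Sprungk
\cite{NRS}. The proof of the criterion has several stages. The gap of $P$ is
identified with that of the chain of thresholds, and the kernel of that chain is
expressed through $\ell$. Next, a log-concave target on $\R^k$ with the same
$\ell$ is constructed. Uniform slice sampling ($\varrho_0=1$) for the new target
is a Wasserstein contraction by a coupling argument in \cite{NRS}, and
contraction implies a gap by \cite[Proposition~30]{Ollivier}. Sch\"ar
\cite{Schaer} later extended the contraction estimate to real $k>0$ and improved
the criterion along the same route.

We replace all of these stages by a computation about one transition. With
$X\sim\pi$, $Y=-\log\varrho_1(X)$ and $S=Y+Z$, we write $Pf(X)=u(Y)$ and show that
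\[
  \langle f,Pf\rangle_\pi=\norm{Pf}_{2,\pi}^2+\E\,u'(S)^2
  \qquad\text{and}\qquad
  \Var u(Y)\le k\,\E\,u'(S)^2 .
\]
The identity holds for every slice sampler. The inequality holds when
$s\mapsto\ell(e^{-s})^{1/k}$ is concave where it is positive. For centered $f$
the two together give $\norm{Pf}_{2,\pi}\le\frac{k}{k+1}\norm{f}_{2,\pi}$.

Several ingredients are borrowed. The role of $\ell$ was recognized in
\cite{RR99,RR02}, and the concavity condition, as well as the idea of checking it
for PSS with $k=1$, comes from \cite{NRS,RS24}. The representation $S=Y+Z$ is used,
for instance, by Kook and Vempala \cite{KV}. Writing $\langle f,Pf\rangle_\pi$ as
the second moment of a conditional expectation is standard for two-component
Gibbs samplers \cite{LWK}. The Cauchy--Schwarz step in our variance inequality is
the classical way to prove bounds of Chernoff type
\cite{Chernoff,Chen,Cacoullos}. Finally, obtaining a gap by applying a
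Poincar\'e inequality to a smoothed test function is a known strategy, which
Andrieu and Power \cite{AP} develop for other samplers.

Section~\ref{Sec:Prelim} puts the sampler on the logarithmic scale.
Section~\ref{Sec:General} proves the general criterion and Section~\ref{Sec:PSS}
the theorem on PSS. Section~\ref{Sec:Con} comments on sharpness, and the appendix
checks that our criterion covers $\Lambda_k$.

\section{Preliminaries}\label{Sec:Prelim}

We write $\langle\cdot,\cdot\rangle_\pi$ and $\norm{\cdot}_{2,\pi}$ for the inner
product and norm of $L_2(\pi)$, and $\pi(f):=\int f\,\dd\pi$. Set
\[
  V:=-\log\varrho_1\in(-\infty,\infty],\qquad
  \xi(\dd x):=C^{-1}\varrho_0(x)\,\dd x,\qquad
  m(s):=\xi(V<s)=C^{-1}\ell(e^{-s}).
\]
Then $\pi(\dd x)=e^{-V(x)}\xi(\dd x)$. The function $m$ is non-decreasing,
left-continuous and not identically zero on $\R$, and $m(s)\le e^s$ because $\pi$
has mass one. If $m(s)>0$, let $\xi_s$ be the normalized restriction of $\xi$ to
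$\{V<s\}$. In these terms, Algorithm~\ref{alg} draws a standard exponential
variable $Z$ and moves from $x$ to a sample of $\xi_{V(x)+Z}$.

Throughout, $X\sim\pi$ is independent of $Z$, and
\[
  Y:=V(X),\qquad S:=Y+Z .
\]
The pair $(X,S)$ has distribution
\begin{equation}\label{Eq:joint}
  \ind_{\{V(x)<s\}}\,e^{V(x)-s}\,\pi(\dd x)\,\dd s
  =\ind_{\{V(x)<s\}}\,e^{-s}\,\xi(\dd x)\,\dd s .
\end{equation}
Thus $S$ has density $q(s):=m(s)e^{-s}$, and the conditional law of $X$ given $S$
is $\xi_S$. Integrating \eqref{Eq:joint} over $\{V<s\}\times[s,\infty)$ also gives
\begin{equation}\label{Eq:cdf}
  \Prob(Y<s)-\Prob(S<s)=\Prob(Y<s\le S)=q(s).
\end{equation}

A transition redraws $X$ from its conditional law given $S$. So it is well
defined $\pi$-almost everywhere and preserves $\pi$, and
$Pf(x):=\int f(y)P(x,\dd y)$ defines a contraction on $L_2(\pi)$. Its
\emph{spectral gap} is
\[
  \gap_\pi(P):=1-\norm{P-\pi}_{L_2(\pi)\to L_2(\pi)}
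  =1-\sup\bigl\{\norm{Pf}_{2,\pi}:\ \pi(f)=0,\ \norm{f}_{2,\pi}\le1\bigr\}.
\]

\section{Spectral Gap Estimate}

We treat an arbitrary factorization first and specialize to \eqref{Eq:PSS}
afterwards.

\subsection{General Slice Sampling}\label{Sec:General}

The first lemma requires no assumption on the target.

\begin{lemma}\label{Lem:identity}
For every bounded measurable $f\colon\R^d\to\R$ there is a bounded Lipschitz
function $u\colon\R\to\R$ such that $Pf(X)=u(Y)$ almost surely and
\[
  \langle f,Pf\rangle_\pi=\norm{Pf}_{2,\pi}^2+\E\,u'(S)^2 .
\]
\end{lemma}

\begin{proof}
Let $g(s):=\int f\,\dd\xi_s$, with $g(s):=0$ if $m(s)=0$, and
\[
  u(y):=\E\,g(y+Z)=e^{y}\int_y^\infty g(s)e^{-s}\,\dd s .
\]
Then $Pf(X)=u(Y)=\E[g(S)\mid X]$ and $g(S)=\E[f(X)\mid S]$, so
\[
  \langle f,Pf\rangle_\pi=\E[f(X)g(S)]=\E\,g(S)^2 .
\]
The function $u$ is bounded and locally absolutely continuous with $u'=u-g$
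almost everywhere, hence Lipschitz. Substituting $g=u-u'$ gives
\[
  (g^2-u'^2)\,e^{-s}=(u^2-2uu')\,e^{-s}=-\bigl(u^2e^{-s}\bigr)' .
\]
Integrate over $(y,\infty)$ and multiply by $e^y$ to get
$\E[g(y+Z)^2-u'(y+Z)^2]=u(y)^2$. Averaging over $y$ with respect to the law of
$Y$ yields $\E\,g(S)^2-\E\,u'(S)^2=\norm{Pf}_{2,\pi}^2$.
\end{proof}

The target enters only through the following condition.

\begin{definition}\label{Def:Ck}
For real $k>0$, the factorization $\varrho=\varrho_0\varrho_1$ satisfies
$(\mathrm{C}_k)$ if $m^{1/k}$ is concave on the interval $\{m>0\}$.
\end{definition}

\begin{lemma}\label{Lem:variance}
If $(\mathrm{C}_k)$ holds, then every bounded Lipschitz $u\colon\R\to\R$ satisfies
\[
  \Var u(Y)\le k\,\E\,u'(S)^2 .
\]
\end{lemma}

\begin{proof}
Let $\widetilde Y$ be an independent copy of $Y$. By Cauchy--Schwarz,
$(u(b)-u(a))^2\le(b-a)\int_a^bu'(s)^2\,\dd s$ for $a<b$. Hence
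\[
  \Var u(Y)=\E\bigl[(u(\widetilde Y)-u(Y))^2\,\ind_{\{Y<\widetilde Y\}}\bigr]
  \le\int_\R u'(s)^2K(s)\,\dd s,
\]
where $K(s):=\E[(\widetilde Y-Y)\ind_{\{Y<s<\widetilde Y\}}]$. It suffices to show
that $K\le kq$.

Write $\{m>0\}=(s_0,\infty)$ and $w:=m^{1/k}$. Here $s_0$ is finite, since a
positive concave function on $\R$ is constant whereas $m(s)\le e^s$. On
$(s_0,\infty)$ the function $w$ is locally Lipschitz, and its right derivative
$w'$ is non-negative and non-increasing. The law of $Y$ is $e^{-s}\,\dd m(s)$. It
therefore consists of a mass $c\ge0$ at $s_0$ and the density
\[
  p(s):=k\,w(s)^{k-1}w'(s)\,e^{-s},\qquad s>s_0 .
\]
For $s_0<a<b$, concavity gives $(b-a)w'(b)\le w(b)-w(a)$. Together with
$0\le w'(b)\le w'(a)$, and by letting $a\searrow s_0$, respectively, this implies
\[
  (b-a)\,w'(a)w'(b)\le w'(a)w(b)-w(a)w'(b)
  \qquad\text{and}\qquad
  (b-s_0)\,w'(b)\le w(b).
\]
Multiply the first inequality by $k^2(w(a)w(b))^{k-1}e^{-a-b}$ and the second by
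$k\,w(b)^{k-1}e^{-b}$:
\[
  (b-a)\,p(a)p(b)\le k\,\bigl(p(a)q(b)-q(a)p(b)\bigr)
  \qquad\text{and}\qquad
  (b-s_0)\,p(b)\le k\,q(b).
\]
Now $K(s)=0$ for $s\le s_0$, and for $s>s_0$ these two bounds give
\begin{align*}
  K(s)&=\int_s^\infty\Bigl(c\,(b-s_0)\,p(b)
        +\int_{s_0}^s(b-a)\,p(a)p(b)\,\dd a\Bigr)\dd b\\
  &\le k\,\bigl(\Prob(Y<s)\,\Prob(S\ge s)-\Prob(S<s)\,\Prob(Y\ge s)\bigr)\\
  &=k\,\bigl(\Prob(Y<s)-\Prob(S<s)\bigr).
\end{align*}
By \eqref{Eq:cdf}, the last expression is $k\,q(s)$.
\end{proof}

The two lemmas yield the general criterion. By Proposition~\ref{Prop:Lambda}, it
contains \cite[Theorem~3.9]{RS24}.

\begin{theorem}\label{Thm:general}
If $\varrho=\varrho_0\varrho_1$ satisfies $(\mathrm{C}_k)$ for some real $k>0$,
then
\[
  \gap_\pi(P)\ge\frac1{k+1}.
\]
\end{theorem}

\begin{proof}
Let $f$ be bounded with $\pi(f)=0$, and take $u$ from Lemma~\ref{Lem:identity}.
Since $\pi(Pf)=0$, we have $\Var u(Y)=\norm{Pf}_{2,\pi}^2$. By
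Lemmas~\ref{Lem:variance} and~\ref{Lem:identity},
\[
  \Bigl(1+\frac1k\Bigr)\norm{Pf}_{2,\pi}^2
  \le\norm{Pf}_{2,\pi}^2+\E\,u'(S)^2
  =\langle f,Pf\rangle_\pi
  \le\norm{f}_{2,\pi}\norm{Pf}_{2,\pi}.
\]
So $\norm{Pf}_{2,\pi}\le\frac{k}{k+1}\norm{f}_{2,\pi}$. This extends by density to
all $f\in L_2(\pi)$ with $\pi(f)=0$.
\end{proof}

\subsection{Polar Slice Sampling}\label{Sec:PSS}

We come to the main result.

\begin{theorem}\label{Thm:PSS}
Let $d\in\N$ and $\kappa\in(0,\infty]$, and let $\phi\colon(0,\kappa)\to\R$ be a
convex function for which
\[
  \varrho(x)=\exp(-\phi(\norm{x}))\,\ind_{(0,\kappa)}(\norm{x})
\]
is integrable over $\R^d$. Then the kernel $P$ of PSS for $\varrho$ satisfies
\[
  \gap_\pi(P)\ge\frac12 .
\]
\end{theorem}

\begin{remark}
In \cite[Theorem~3.13]{RS24} it is also assumed that $d\ge2$, that $\phi$ is twice
differentiable and that $\phi(r)\to\infty$ as $r\nearrow\kappa$. That paper
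describes the two endpoints of each radial slice by differentiating and inverting
the radial profile, and it anticipates that differentiability is dispensable. We
only use the length of the slice, so none of these conditions arises.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{Thm:PSS}]
For the factorization \eqref{Eq:PSS} we have $V(x)=\psi(\norm{x})$ when
$0<\norm{x}<\kappa$ and $V(x)=\infty$ when $\norm{x}\ge\kappa$, where
\[
  \psi(r):=\phi(r)-(d-1)\log r
\]
is convex. Each $I_s:=\{r\in(0,\kappa):\psi(r)<s\}$ is therefore an interval. In
polar coordinates $\varrho_0$ cancels the Jacobian $r^{d-1}$, so $m(s)$ is a fixed
positive multiple of the length $|I_s|$. If $m(a),m(b)>0$ and $\tau\in(0,1)$,
convexity of $\psi$ gives
\[
  (1-\tau)I_a+\tau I_b\subseteq I_{(1-\tau)a+\tau b}.
\]
The left-hand side is an interval of length $(1-\tau)|I_a|+\tau|I_b|$. Hence $m$
is concave on $\{m>0\}$, and Theorem~\ref{Thm:general} applies with $k=1$.
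\end{proof}

\section{Concluding Remarks}\label{Sec:Con}

We have derived the gap of PSS from an identity valid for all slice samplers and
a variance inequality on the real line. The dimension appears only in the term
$-(d-1)\log r$, of which nothing but convexity is used.

The constant in Theorem~\ref{Thm:general} is optimal for all $k$ and $d$, as a test
function like the one in \cite[Example~2.6]{NRS} shows. For PSS with
$\varrho(x)=\norm{x}^{1-d}\exp(-\norm{x}^{1/k})$, the function $m(s)$ is
proportional to $\max\{s,0\}^k$. So $Y$ is gamma distributed with mean $k$, and
$\int V\,\dd\xi_s=\frac{k}{k+1}s$ for $s>0$. The centered function $f:=V-k$ then
satisfies
\[
  Pf=\frac{k}{k+1}(V+1)-k=\frac{k}{k+1}f,
\]
and the gap equals $1/(k+1)$. For $k\in\N$ this example has $\ell\in\Lambda_k$, so
for the polar factorization it provides the matching upper bound asked for in
\cite[Section~4]{RS24}.

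Lemma~\ref{Lem:variance} is also related to a known inequality of convex geometry.
If $\varrho$ is log-concave and $\varrho_0=1$, the Brunn--Minkowski inequality gives
$(\mathrm{C}_d)$. Applying the lemma to truncations of $u(y)=y$ then yields
$\Var(\log\varrho(X))\le d$, which is the sharp varentropy bound of Nguyen and Wang,
see \cite[Theorem~2.3]{FMW}.

Rotational invariance remains a limitation. If $\varrho$ is only log-concave along
rays, then for PSS the function $m$ is a mixture, over directions, of functions
that are concave on half-lines with different starting points. Such a mixture
need not satisfy $(\mathrm{C}_1)$.

\appendix
\section{Auxiliary Results}

This appendix only compares hypotheses and is not used in the proofs of
Theorems~\ref{Thm:general} and~\ref{Thm:PSS}. For $k\in\N$, the class $\Lambda_k$
of \cite{NRS,RS24} consists of the continuous functions
$\ell\colon(0,\infty)\to[0,\infty)$ with the following properties:
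\begin{itemize}
\item $\ell(t)\to0$ as $t\to\infty$, and $L:=\lim_{t\searrow0}\ell(t)\in(0,\infty]$;
\item $\ell$ decreases strictly on $(0,t^*)$, where $t^*:=\sup\{t:\ell(t)>0\}$, and
so has an inverse $\ell^{-1}\colon(0,L)\to(0,t^*)$;
\item $h(r):=-\log\ell^{-1}(r^k)$ is convex on $(0,L^{1/k})$.
\end{itemize}

\begin{proposition}\label{Prop:Lambda}
If the level-set function $\ell$ belongs to $\Lambda_k$, then $(\mathrm{C}_k)$ holds.
\end{proposition}

\begin{proof}
The function $h$ is a convex increasing bijection from $(0,L^{1/k})$ onto
$(-\log t^*,\infty)=\{m>0\}$. Its inverse is therefore concave, and it is given by
$h^{-1}(s)=\ell(e^{-s})^{1/k}=(C\,m(s))^{1/k}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AP}
C.~Andrieu and S.~Power.
A direct approach to transferring Poincar\'e inequalities from diffusions to
Markov chains. arXiv:2612.42881, 2026.

\bibitem{Cacoullos}
T.~Cacoullos.
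On upper and lower bounds for the variance of a function of a random variable.
\emph{Ann. Probab.} 10, 799--809, 1982.

\bibitem{Chen}
L.~H.~Y. Chen.
An inequality for the multivariate normal distribution.
\emph{J. Multivariate Anal.} 12, 306--315, 1982.

\bibitem{Chernoff}
H.~Chernoff.
A note on an inequality involving the normal distribution.
\emph{Ann. Probab.} 9, 533--535, 1981.

\bibitem{FMW}
M.~Fradelizi, M.~Madiman and L.~Wang.
Optimal concentration of information content for log-concave densities.
In \emph{High Dimensional Probability VII}, 45--60. Springer, 2016.

\bibitem{KV}
Y.~Kook and S.~S. Vempala.
A unified complexity bound for logconcave sampling.
arXiv:2606.12694, 2026.

\bibitem{LWK}
J.~S. Liu, W.~H. Wong and A.~Kong.
Covariance structure of the Gibbs sampler with applications to the comparisons of
estimators and augmentation schemes.
\emph{Biometrika} 81, 27--40, 1994.

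\bibitem{NRS}
V.~Natarovskii, D.~Rudolf and B.~Sprungk.
Quantitative spectral gap estimate and Wasserstein contraction of simple slice
sampling. \emph{Ann. Appl. Probab.} 31, 806--825, 2021.

\bibitem{Ollivier}
Y.~Ollivier.
Ricci curvature of Markov chains on metric spaces.
\emph{J. Funct. Anal.} 256, 810--864, 2009.

\bibitem{RR99}
G.~O. Roberts and J.~S. Rosenthal.
Convergence of slice sampler Markov chains.
\emph{J. R. Stat. Soc. Ser. B} 61, 643--660, 1999.

\bibitem{RR02}
G.~O. Roberts and J.~S. Rosenthal.
The polar slice sampler.
\emph{Stoch. Models} 18, 257--280, 2002.

\bibitem{RS24}
D.~Rudolf and P.~Sch\"ar.
Dimension-independent spectral gap of polar slice sampling.
\emph{Stat. Comput.} 34, 2024. arXiv:2305.03685.

\bibitem{RS26}
D.~Rudolf and P.~Sch\"ar.
Dimension-independent spectral gap of Gibbsian polar slice sampling.
arXiv:2612.33243, 2026.

\bibitem{Schaer}
P.~Sch\"ar.
Wasserstein contraction and spectral gap of slice sampling revisited.
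\emph{Electron. J. Probab.} 28, 2023. arXiv:2305.16984.

\end{thebibliography}

\end{document}
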